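# On exact descent conditions for error bounds in nonreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error bound for a convex function that holds near the solution set holds everywhere. We ask whether the same is true of the exact descent conditions that certify the bound, and of the existence of nearest points. For descent conditions it is true of all proper lower semicontinuous convex functions on a Banach space if and only if the space is reflexive. More precisely, twelve conditions that Wu and Ye proved equivalent in reflexive spaces fall into exactly one, three or five classes, according to the geometry of the norm. For nearest points, every nonreflexive space has an equivalent norm, arbitrarily close to the given one, under which any analytic subset of $(0,+\infty)$ is the set of distances at which some closed convex set lacks nearest points. In the usual norms of $c_0$, $\ell_1$, $C[0,1]$ and $L^1[0,1]$, there are closed convex sets that have nearest points at all small distances but are not proximinal.

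**Key words.** error bound – Takahashi condition – directional derivative – nearest point – reflexivity – analytic set

## 1. Introduction

Let $X$ be a real Banach space with closed unit ball $B$, let $f:X\to(-\infty,+\infty]$ be a proper lower semicontinuous (l.s.c.) convex function, and put $S:=\{x: f(x)\le 0\}$. Fix $\mu>0$. The global error bound with constant $\mu$ is the condition

$$\text{(E)}\qquad S\neq\emptyset\quad\text{and}\quad d_S(x)\le\mu f(x)_+\quad\forall x\in X.$$

Given $x\in f^{-1}(0,+\infty)$, we call $y\in f^{-1}[0,+\infty)$ an *exact step* at $x$ if
$$0<\|x-y\|\le\mu[f(x)-f(y)].$$
We call a unit vector $h$ an *exact direction* at $x$ if $f'(x;h)\le-\mu^{-1}$. Condition (T) requires an exact step, and condition (D) an exact direction, at every point of $f^{-1}(0,+\infty)$. The local versions $(\mathrm T_{\rm loc})$ and $(\mathrm D_{\rm loc})$ require this only on $f^{-1}(0,\epsilon)$, for some $0<\epsilon<+\infty$ with $f^{-1}(-\infty,\epsilon)\ne\emptyset$.

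Condition (T) goes back to Takahashi [15], and (D) was used by Ng and Zheng [13]. Wu and Ye [16] proved that an error bound valid on $f^{-1}(0,\epsilon)$ extends to all of $X$ with the same constant. In reflexive spaces they showed that twelve statements, including the five above, are equivalent. Reflexivity enters through their Proposition 3, which assumes that the points of $f^{-1}(0,\epsilon)$ have nearest points in $S$. The slope characterizations of error bounds (see [1,5]) need no reflexivity, but they concern infima and do not decide whether exact steps or directions exist.

This suggests a question. *Do exact descent and the existence of nearest points also pass from a neighborhood of $S$ to the whole space? If not, at which levels can they fail?* James's theorem [9] does not settle it, since a functional that does not attain its norm produces failure at every level at once. We have not found the question in the literature.

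In Section 2 we determine all implications among the twelve statements in every Banach space, with its given norm. In Section 3 we show that, after an arbitrarily small change of the norm of a nonreflexive space, nearest points can fail at precisely the distances in any prescribed analytic set. In Section 4 we treat several classical spaces without changing their norms.

Replacing $f$ by $\mu f$, we assume throughout that $\mu=1$. For $\xi\in X^*$ we write $\xi(b)$ also when $b\in X^{**}$. The unit ball of $X^{**}$ is $B^{**}$, and $H(r):=\sqrt{1+r^2}-1$.

## 2. Exact descent for l.s.c. convex functions

The following facts from [16, Theorems 4 and 7, Proposition 2] hold in every Banach space. Condition $(\mathrm D_{\rm loc})$ implies (E). Statements (i)–(iv) of [16, Theorem 8] are equivalent to (E), statement (i) being
$$\|\xi\|\ge1\quad\forall\xi\in\partial f(x),\ x\in f^{-1}(0,+\infty).\tag{1}$$

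Statements (v), (vi), (xi) and (xii) of that theorem are $(\mathrm T_{\rm loc})$, (T), $(\mathrm D_{\rm loc})$ and (D). Statements (vii) and (viii) are the local and global forms of the requirement that $\lambda f$ have an exact step at $x$ for every $\lambda>1$. Statements (ix) and (x) are the local and global forms of the requirement
$$f'(x+th;h)\le-1\quad\forall t\in[0,t_x),\quad\text{for some } t_x>0\text{ and some unit vector }h.\tag{2}$$
We first reduce the twelve statements to five.

**Lemma 1.** *Let $x\in f^{-1}(0,+\infty)$.*

(a) *There is an exact step at $x$ if $0<\|x-z\|\le f(x)-f(z)$ for some $z\in X$. This is the case if $f'(x;h)<-1$ for some unit vector $h$, or if $\|x-z\|\le f(x)$ for some $z\in S$.*

(b) *There is an exact step at $x$ if and only if (2) holds.*

*Moreover, statements* (vii) *and* (viii) *are equivalent to* (E).

*Proof.* By convexity the inequality in (a) passes from $z$ to each $y\in(x,z]$. By lower semicontinuity $f(y)>0$ for $y$ near $x$. This proves (a).

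If (2) holds, then $f(x+th)\le f(x)-t$ for small $t>0$, and (a) applies. Conversely, let $y$ be an exact step and put $h=(y-x)/\|y-x\|$. The function $\varphi(t)=f(x+th)$ is convex and continuous on $[0,\|y-x\|]$, and $\varphi'_+(0)\le-1$. If equality holds, then $\varphi$ is affine on this interval. Otherwise $\varphi'_+<-1$ near $0$ by right continuity. In both cases (2) follows.

Finally, (E) and (a), applied to $\lambda f$, give (viii) and hence (vii). Statement (vii) implies that $\lambda f$ satisfies $(\mathrm D_{\rm loc})$, and therefore (E), for every $\lambda>1$. Letting $\lambda\downarrow1$ gives (E) for $f$. □

Thus in every Banach space
$$(\mathrm T)\Rightarrow(\mathrm T_{\rm loc})\Rightarrow(\mathrm D_{\rm loc})\Rightarrow(\mathrm E)\qquad\text{and}\qquad(\mathrm T)\Rightarrow(\mathrm D)\Rightarrow(\mathrm D_{\rm loc}).\tag{3}$$

To separate these conditions we use a sequence of functionals of the kind that appears in James's work [9,10].

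**Lemma 2.** *Let $\xi_0\in X^*$ have norm one, and let $(u_n)\subset B$ satisfy $\xi_0(u_n)\to1$ and have a weak\* cluster point $b\in X^{**}\setminus X$. Let $\zeta\in X^*$ with $\|\zeta\|<1$, and let $v\in X$ and $c\in\mathbb R$. Then there is a Lipschitz, continuously differentiable convex function $f\ge\xi_0$ such that the set $Z:=\{x:f(x)=\xi_0(x)\}$ has the following properties:*

(a) *$\zeta=c$ on $Z$, and $Z$ contains each point of $\mathbb Rv$ at which $\zeta=c$;*

(b) *$\nabla f=\xi_0$ on $Z$, and $\|\nabla f\|>1$ outside $Z$.*

*Proof.* Let $(y_j)$ be dense in the closed span $Y$ of $v$ and the $u_n$, with $y_1=v$. The norm of $b$ on the annihilator of $\{y_1,\dots,y_k\}$ is at least $d(b,X)>0$. Hence there is a bounded sequence $(h_k)\subset X^*$ with $h_k(b)=1$ and $h_k(y_j)=0$ for $j\le k$.

A weak\* cluster point $h$ of $(h_k)$ vanishes on $Y$, and therefore at $b$. So the functionals $g_k:=h_k-h$ satisfy
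$$g_k(b)=1,\qquad g_k(v)=0,\qquad \sup_k g_k(x)\ge0\quad\forall x\in X.$$
Define
$$f(x):=\xi_0(x)+\sum_{k\ge1}2^{-k}\sum_{\sigma=\pm1}H\big([g_k(x)+\sigma(\zeta(x)-c)]_+\big).$$
This function is convex, Lipschitz and continuously differentiable, and
$$Z=\{x: g_k(x)+|\zeta(x)-c|\le0\ \ \forall k\}.$$
This gives (a).

The derivative $\nabla f(x)$ is $\xi_0$ plus a series in the functionals $g_k\pm\zeta$ with nonnegative coefficients. The coefficients all vanish exactly when $x\in Z$. Since $\|b\|=\xi_0(b)=1$ and $(g_k\pm\zeta)(b)>0$, (b) follows. □

A space is called *nearly very convex* if, whenever $\xi\in X^*$ has norm one and attains it, each sequence $(u_n)\subset B$ with $\xi(u_n)\to1$ has a weakly convergent subsequence. The property is familiar in approximation theory (see [2,18]). Reflexive spaces and locally uniformly convex spaces have it, while $c_0$ and $\ell_1$ do not.

**Theorem 1.** *Let $X$ be a Banach space. Among* (E), (T), (D), $(\mathrm T_{\rm loc})$ *and* $(\mathrm D_{\rm loc})$, *the implications valid for all proper l.s.c. convex functions on $X$ are as follows.*

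(a) *If $X$ is reflexive, all five conditions are equivalent.*

(b) *If $X$ is nonreflexive and nearly very convex, they are exactly the consequences of (3), $(\mathrm D)\Rightarrow(\mathrm T)$ and $(\mathrm D_{\rm loc})\Rightarrow(\mathrm T_{\rm loc})$.*

(c) *If $X$ is not nearly very convex, they are exactly the consequences of (3).*

*The twelve statements therefore form one, three or five equivalence classes, respectively. Each invalid implication fails for a Lipschitz, continuously differentiable convex function.*

*Proof.* Part (a) is [16, Theorem 8]. We prove the rest in three steps.

*Step 1.* Let $X$ be nearly very convex, let (E) hold, and let $h$ be an exact direction at $x$. We show that there is an exact step at $x$. The argument is in the spirit of Fitzpatrick [8].

By Lemma 1(a) we may assume that $d_S(x)=f(x)$. Since $d_S\le f$ near $x$, we have $d_S'(x;h)\le-1$. Any $\xi\in\partial d_S(x)$ satisfies $\|\xi\|\le1$ and $\xi(h)\le-1$, so it has norm one and attains it. Choose $z_n\in S$ with $\|x-z_n\|\to d_S(x)$. Since $\xi(x-z_n)\ge d_S(x)$, a subsequence of $(z_n)$ converges weakly. Its limit is a nearest point to $x$ in $S$, and Lemma 1(a) applies.

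This proves the two additional implications in (b).

*Step 2.* Let $X$ be nonreflexive. By James's theorem [9], some $\xi_0$ of norm one does not attain its norm. The function $\xi_0$ satisfies (E) but has no exact direction anywhere. Hence (E) does not imply $(\mathrm D_{\rm loc})$.

A maximizing sequence for $\xi_0$ in $B$ has no weak cluster point in $X$. Apply Lemma 2 with $\zeta=\xi_0/2$, $c=1/2$ and any $v$ with $\xi_0(v)=1$. The resulting $f$ satisfies (1), so $S\ne\emptyset$. Since $f=1$ on $Z$, Lemmas 2(b) and 1(a) give an exact step at every point of $f^{-1}(0,1)$. However, $v\in Z$ and $\nabla f(v)=\xi_0$, so there is no exact direction at $v$. Hence $(\mathrm T_{\rm loc})$ does not imply (D).

*Step 3.* Suppose that $X$ is not nearly very convex. By the Eberlein–Šmulian theorem, the hypothesis of Lemma 2 holds for some $\xi_0$ that attains its norm at a unit vector $e$. Choose $\ell\in X^*\setminus\mathbb R\xi_0$ with $\|\ell\|<1$. Apply Lemma 2 with $\zeta=(\xi_0+\ell)/2$, $c=0$ and a vector $v\in\ker\zeta$ with $\xi_0(v)=1$.

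Then (D) holds, because $f'(x;-e)=-1$ on $Z$ and $\|\nabla f\|>1$ elsewhere. For $t>0$ we have $tv\in Z$ and $f(tv)=t$. If $y$ were an exact step at $tv$, then $w:=tv-y$ would satisfy
$$0<\|w\|\le t-f(y)\le\xi_0(w)\le\|w\|.$$
Thus $y\in Z$, so $\zeta(w)=0$. But $2\zeta(w)\ge(1-\|\ell\|)\|w\|>0$, a contradiction. Hence (D) does not imply $(\mathrm T_{\rm loc})$.

Together with (3), these three counterexamples exclude every implication not listed in the theorem. □

## 3. Exact descent for distance functions

The functions constructed above satisfy (T) at low levels because their slopes there exceed one. A distance function has no such margin. For a nonempty closed convex set $C$, put
$$\Delta(C):=\{d_C(y): y\text{ has no nearest point in }C\}=\{t>0: C+tB\text{ is not closed}\}.$$
The two sets agree because the closure of $C+tB$ is $\{d_C\le t\}$. The set $C$ is proximinal when $\Delta(C)=\emptyset$. The nearest point hypothesis of [16, Proposition 3] holds for $f=d_C$, with some $\epsilon>0$, exactly when $\Delta(C)$ misses an interval $(0,\epsilon)$.

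Closed half-spaces give only $\Delta(C)=\emptyset$ or $(0,+\infty)$. The latter also occurs for bounded convex bodies in $c_0$ [7]. See [4] for a survey on the size of the set of points that have nearest points.

Recall that a subset of $\mathbb R$ is *analytic* if it is empty or a continuous image of a Polish space. All Borel sets are analytic.

**Theorem 2.** *Let $(X,\|\cdot\|_0)$ be a nonreflexive Banach space and $0<\eta<1$. There is a norm satisfying*
$$(1-\eta)\|\cdot\|_0\le\|\cdot\|\le(1-\eta)^{-1}\|\cdot\|_0$$
*under which, for each analytic set $A\subset(0,+\infty)$, some closed convex set $C$ with nonempty interior has the following properties:*

(a) *$\Delta(C)=A$;*

(b) *for each $t\in A$, the function $d_C$ has no exact direction at some point $y$ with $d_C(y)=t$;*

(c) *every point of $X$ has at most one nearest point in $C$.*

We control norm attainment by enlarging the ball, as is done in the study of norm-attaining functionals in [6,11]. The additional task here is to match the ball with $C$, so that nearest points in $X^{**}$ leave $X$ only at the prescribed distances.

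We first define the norm. Choose $e\in X$ and $\xi_0\in X^*$ with $\|e\|_0=\|\xi_0\|_0=\xi_0(e)=1$. Choose $v\in\ker\xi_0$ and $\ell\in X^*$ with $\ell(v)=1$ and $\ell(e)=0$. The space $X_0:=\ker\xi_0\cap\ker\ell$ is nonreflexive. By James's sequential criterion [10], there are $u_n\in X_0$ with $\|u_n\|_0\le\eta/2$ and a bounded sequence $(g_k)\subset X_0^*$ such that
$$g_k(u_n)=1\quad(k\le n),\qquad g_k(u_n)=0\quad(k>n).\tag{4}$$
Subtracting a weak\* cluster point from each $g_k$ preserves (4). We do this, and extend $g_k$ to $X$ by $g_k(e)=g_k(v)=0$. Then
$$0\text{ is a cluster point of }(g_k(x))_k\quad\forall x\in X.\tag{5}$$

With $u_0:=0$, let $P$ consist of the points
$$p_{n,j}^{\pm}:=(1-3^{-n})e+u_n\pm2^{-n}(u_j-u_{j-1}),\qquad1\le j\le n.$$
Let $B_0$ be the original unit ball, and let the new unit ball $B$ be the closed convex hull of
$$G:=(1-\eta)B_0\cup P\cup(-P).$$
Since $P\subset(1+\eta)B_0$, the new norm satisfies the required inequalities.

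Let $\Xi$ be the set of functionals
$$\xi=\xi_0+\theta\ell+\sum_{k\ge1}\lambda_kg_k,\qquad|\theta|\le2\rho,\quad|\lambda_k|\le4^{-k}\rho,$$
where $0<\rho<1$ is so small that $\|\xi-\xi_0\|_0\le\eta/4$ on $\Xi$.

**Lemma 3.** *In the new norm, let $\xi\in\Xi$ and $b\in B^{**}$ satisfy $\xi(b)=\|\xi\|$.*

(a) *If some $\lambda_j\neq0$, then $b\in\operatorname{conv}P\subset X$.*

(b) *If all $\lambda_j=0$, then $\|\xi\|=1$ and $g_k(b)=1$ for all $k$. In particular, $\xi$ does not attain its norm on $X$.*

*Proof.* Suppose that $G=G_1\cup G_2$ with $\sup_{G_2}\xi<\|\xi\|$. The ball $B^{**}$ is the convex hull of the union of the weak\* closed convex hulls of $G_1$ and $G_2$. Therefore $b$ lies in the weak\* closed convex hull of $G_1$.

Put $m:=\lim_n\xi(e+u_n)=1+\sum_k\lambda_k$. The choice of $\rho$ gives $m\ge1-3\eta/8$, while $\xi\le1-3\eta/4$ on $(1-\eta)B_0\cup(-P)$. By (4),
$$\xi(p^\pm_{n,j})=m-3^{-n}-\sum_{k>n}\lambda_k\pm2^{-n}\lambda_j,$$
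which tends to $m$ as $n\to\infty$, uniformly in $j$.

If $\lambda_j\ne0$, this value exceeds $m$ for large $n$ and a suitable sign. Hence $\|\xi\|>m$, and we may take for $G_1$ a finite subset of $P$. This proves (a).

If all $\lambda_j=0$, then $\|\xi\|=m=1$. For any $N$ we may take $G_1=\{p^\pm_{n,j}:n\ge N\}$. On this set $|g_k-1|\le2^{-N}$ for $k\le N$. Hence $g_k(b)=1$ for all $k$, and $b\notin X$ by (5). □

The next lemma is a variant of the classical representation of analytic sets as ranges of functions of the first Baire class.

**Lemma 4.** *For each analytic set $A\subset(0,+\infty)$ there are smooth functions $a_k:\mathbb R\to\mathbb R$ with compact supports such that $\sum_k|a_{k+1}(s)-a_k(s)|<+\infty$ for every $s$, and*
$$\{\lim_ka_k(s):s\in\mathbb R\}=A\cup\{0\}.$$

*Proof.* If $A=\emptyset$, take $a_k=0$. Otherwise write $A=\pi(Y)$, where $Y$ is a complete separable metric space and $\pi$ is continuous. Adding $|\pi(y)-\pi(y')|$ to the metric, we may assume that $\pi$ is 1-Lipschitz.

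Choose nonempty closed sets $Y_\sigma$, indexed by finite sequences $\sigma$ of nonnegative integers, such that
$$Y_\emptyset=Y,\qquad Y_\sigma=\bigcup_nY_{\sigma n},\qquad \operatorname{diam}Y_\sigma\le2^{-|\sigma|}\quad(\sigma\ne\emptyset).$$
Pick $t_\sigma\in\pi(Y_\sigma)$. To a binary word $w=0^{n_1}1\cdots0^{n_m}10^r$ associate $\sigma(w)=(n_1,\dots,n_m)$.

For each infinite binary word $\alpha$, the sequence $(t_{\sigma(\alpha|k)})_k$ has finite variation. It is eventually constant if $\alpha$ has finitely many ones. Otherwise it converges to the image under $\pi$ of the common point of the sets $Y_{\sigma(\alpha|k)}$. Its limit thus belongs to $A$, and every element of $A$ arises in this way.

Let $I_w$, $|w|=k$, be the intervals of the $k$th stage of the Cantor set $K$. Choose a smooth $a_k$ that equals $t_{\sigma(w)}$ on each $I_w$ and vanishes where $d_K\ge1/k$. For $s\in K$ we obtain the sequences just described. For $s\notin K$ we have $a_k(s)=0$ for large $k$. □

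*Proof of Theorem 2.* Take $(a_k)$ from Lemma 4. Since $H''$ is positive and continuous, we can choose $0<\epsilon_k\le4^{-k}\rho$ such that, on $\mathbb R$,
$$\epsilon_k(|a_k|+|a_k'|)\le2^{-k}\rho,\qquad\epsilon_k|a_k''|\le2^{-k}\rho H''.$$
For $z\in X^{**}$ define
$$F(z):=\xi_0(z)+\rho H(\ell(z))+\sum_{k\ge1}\epsilon_kH\big(g_k(z)+a_k(\ell(z))\big),$$
and put $C:=\{z\in X:F(z)\le0\}$.

The function $H$ is a supremum of affine functions with slopes $\tau\in[-1,1]$, and each $2^{-k}\rho H+\tau\epsilon_ka_k$ is convex. Hence
$$(r,s)\mapsto2^{-k}\rho H(s)+\epsilon_kH(r+a_k(s))$$
is convex, and so is $F$. This way of convexifying a curved constraint is familiar from the theory of singularities of convex functions [17].

The series converges uniformly on bounded sets, so $F$ is weak\* continuous on them. Termwise differentiation shows that $\nabla F(z)\in\Xi$, with
$$\lambda_k=\epsilon_kH'\big(g_k(z)+a_k(s)\big),\qquad\theta=\rho H'(s)+\sum_k\lambda_ka_k'(s),\qquad s=\ell(z).\tag{6}$$
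Also $F(z+re)=F(z)+r$ for $r\in\mathbb R$. Thus $C$ is closed and convex and has nonempty interior.

*Step 1: $\Delta(C)\subset A$.* Let $t:=d_C(y)>0$, and let $z\in X^{**}$ be a weak\* cluster point of a minimizing sequence for $d_C(y)$. Then $\|y-z\|\le t$ and $F(z)\le0$. We have $F\ge0$ on $y+tB$, and hence on $y+tB^{**}$ by Goldstine's theorem. So $z$ minimizes $F$ on the latter ball. It follows that $\xi:=\nabla F(z)$ and $b:=(y-z)/t$ satisfy $\xi(b)=\|\xi\|$.

If some $\lambda_k\ne0$, then $b\in X$ by Lemma 3(a), and $z$ is a nearest point to $y$ in $C$. Otherwise (6) gives $g_k(z)=-a_k(s)$ for all $k$, and Lemma 3(b) yields
$$g_k(y)=t-a_k(s)\quad\forall k.$$
By (5), $t=\lim_ka_k(s)$. Since $t>0$, we conclude that $t\in A$.

*Step 2: $A\subset\Delta(C)$, and* (b). Let $t\in A$. Choose $s$ with $a_k(s)\to t$, and put
$$y:=(t-\rho H(s))e+sv+\sum_{n\ge1}\big(a_{n+1}(s)-a_n(s)\big)u_n.$$
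The series converges absolutely, and
$$\xi_0(y)=t-\rho H(s),\qquad\ell(y)=s,\qquad g_k(y)=t-a_k(s).$$

The points $p_n:=p_{n,1}^+\in B$ satisfy $\xi_0(p_n)\to1$, $\ell(p_n)=0$ and $g_k(p_n)\to1$ for each $k$. Hence $F(y-tp_n)\to0$. Since $y-tp_n-F(y-tp_n)e\in C$, we obtain $d_C(y)\le t$.

Let $b$ be a weak\* cluster point of $(p_n)$, and put $z:=y-tb$. Then $F(z)=0$ and
$$\xi:=\nabla F(z)=\xi_0+\rho H'(s)\ell.$$
We have $\xi(b)=1$. By Lemma 3(b), $\xi$ has norm one and does not attain it. For $c\in C$, convexity gives $0\ge F(c)\ge\xi(c-z)=\xi(c-y)+t$. Therefore
$$d_C(x)\ge t+\xi(x-y)\quad\forall x\in X.$$
Thus $d_C(y)=t$, and $d_C'(y;h)\ge\xi(h)>-1$ for every unit vector $h$. There is no exact direction at $y$, and consequently no nearest point.

*Step 3: uniqueness.* Let $z,z'\in C$ be nearest points to $y$, with $t=d_C(y)>0$. As in Step 1, $F=0$ on $[z,z']$, and $\xi:=\nabla F(z)$ attains its norm at $(y-z)/t$. Since $F$ is constant on the segment, $\xi(z'-z)=0$. So $\xi$ attains its norm at $(y-z')/t$ as well. By Lemma 3 both vectors lie in $\operatorname{conv}P$.

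Hence $z-z'$ is a finite linear combination of $e$ and the $u_n$, and $\ell$ is constant on $[z,z']$. Strict convexity of $H$ now forces $g_k(z-z')=0$ for all $k$. By (4), $z-z'\in\mathbb Re$. Finally, $F(z)=F(z')$ gives $z=z'$. □

In separable spaces the class of sets in Theorem 2 cannot be enlarged while (c) is retained.

**Corollary 1.** *Let $X$ be a separable nonreflexive Banach space. A set $A\subset(0,+\infty)$ is analytic if and only if, under some equivalent norm, $A=\Delta(C)$ for a closed convex set $C$ in which nearest points are unique whenever they exist.*

*Proof.* One direction is Theorem 2. For the other, the set
$$\{(y,z)\in X\times C:\|y-z\|=d_C(y)\}$$
is closed, and its projection to the first factor is injective. By the Lusin–Souslin theorem [12, Theorem 15.1], the image is Borel. The set $\Delta(C)$ is the image of its complement under the continuous map $d_C$, so it is analytic. □

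Theorem 1, together with Theorem 2 for $A=\{1\}$, gives the following answer to the question of the introduction.

**Corollary 2.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ is reflexive.*

(b) *$(\mathrm T_{\rm loc})$ implies* (T) *for every proper l.s.c. convex function on $X$.*

(c) *$(\mathrm D_{\rm loc})$ implies* (D) *for every proper l.s.c. convex function on $X$.*

(d) *Under every equivalent norm, a nonempty closed convex set $C$ is proximinal whenever, for some $\epsilon>0$, all points $y$ with $d_C(y)<\epsilon$ have nearest points in $C$.*

## 4. Distance functions in classical spaces

For many familiar spaces no change of norm is needed to obtain a set that has nearest points at all small distances but is not proximinal.

**Theorem 3.** *Let $X$ be a separable Banach space, and let $W$ be a subspace of $X^*$ with $\|x\|=\sup\{\zeta(x):\zeta\in W,\ \|\zeta\|\le1\}$ for all $x\in X$. Suppose that*

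(a) *$\{(\zeta_1(x),\dots,\zeta_n(x)):x\in B\}$ is closed for all $n$ and all $\zeta_1,\dots,\zeta_n\in W$;*

(b) *some bounded linear functional on $W$ is not given by an element of $X$.*

*Then there is a closed convex set $C$ with $1\in\Delta(C)$ and $\inf\Delta(C)>0$.*

*Proof.* Let $Y$ be the norm closure of $W$. Then $X$ is a proper closed subspace of $Y^*$. By the Bishop–Phelps theorem [3], there are $w\in Y^*\setminus X$ and $\xi_0\in Y$ with $\|w\|=\|\xi_0\|=w(\xi_0)=1$. Extend $w$ to $b\in X^{**}$ with $\|b\|=1$.

As in Lemma 2, there is a bounded sequence $(g_k)\subset Y$ such that $g_k(b)=1$ and $g_k$ vanishes on the first $k$ terms of a dense sequence in $X$. Choose $\epsilon_k\downarrow0$ with $\epsilon_k(\|g_k\|+1)\le1/4$. Changing $g_k$ by less than $1/k$ in norm, we may arrange that
$$\zeta_k:=\xi_0+\epsilon_kg_k\in W,\qquad g_k\to0\ \text{weak}^*,\qquad g_k(b)\to1.$$
Put $M:=\sup_k\|g_k\|$ and
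$$C:=\{z\in X:\zeta_k(z)\ge\zeta_k(b)\ \ \forall k\}.$$

If $z\in X^{**}$ satisfies these inequalities, then $\xi_0(z)\ge1$. If equality holds, then $g_k(z)\ge g_k(b)$ for all $k$. Consequently
$$\xi_0(z)=1\ \Longrightarrow\ \|z-y\|\ge1/M\quad\forall y\in X.\tag{7}$$
In particular, $\|z\|\ge\xi_0(z)>1$ on $C$.

Choose $e\in B$ with $\xi_0(e)\ge3/4$, so that $\zeta_k(e)\ge1/2$ for all $k$. The sequence $(\zeta_k)$ converges in norm. Hence for each $\delta>0$, Goldstine's theorem gives $u\in B$ with $|\zeta_k(u-b)|\le\delta$ for all $k$. Then $u+2\delta e\in C$. Thus $d_C(0)=1$, and this distance is not attained.

Now let $0<t=d_C(y)<1/M$, and let $z\in X^{**}$ be a weak\* cluster point of a minimizing sequence. By (7), $\xi_0(z)>1$. Choose $N$ so large that
$$\|\zeta_k-\zeta_N\|(\|y\|+t)+|\zeta_k(b)-1|\le\zeta_N(z)-1\quad\forall k\ge N.$$
By (a) and Goldstine's theorem, there is $z'\in y+tB$ with $\zeta_k(z')=\zeta_k(z)$ for $k\le N$. The choice of $N$ gives $\zeta_k(z')\ge\zeta_k(b)$ for $k>N$ as well. So $z'$ is a nearest point to $y$ in $C$. □

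*Remark 1.* Theorem 3 applies to every space with a monotone basis that is not boundedly complete, with $W$ the span of the coefficient functionals. This covers $c_0$, $C[0,1]$ and $L^1[0,1]$. It also applies to $\ell_1$, with $W$ the sequences that take finitely many values.

*Remark 2.* In Read's space [14] no subspace of finite codimension at least two is proximinal, so hypothesis (a) fails whenever $\dim W\ge2$. We do not know whether Corollary 2(d), required for the given norm alone, implies reflexivity. Statements (b) and (c) of that corollary involve only the given norm.

We close with a set for which $\Delta(C)$ can be computed directly.

*Example 1.* Let $X=c_0$ with its usual norm, let $\mathbf 1=(1,1,\dots)$, and put
$$\zeta_k(z):=\sum_{j\le k}2^{-j}z_j+2^{1-k}z_{k+1},\qquad C:=\{z\in c_0:\zeta_k(z-\mathbf 1)\ge0\ \ \forall k\ge1\}.$$
We show that $\Delta(C)=[1,+\infty)$.

The $\zeta_k$ have nonnegative coefficients and converge in norm to $\xi_0(z):=\sum_j2^{-j}z_j$. By truncation, $d_C(y)$ is the least $t\ge0$ for which $w:=y+(t-1)\mathbf 1$ satisfies $\zeta_k(w)\ge0$ for all $k$. Suppose that $t=d_C(y)>0$.

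If $\xi_0(w)>0$, then adding $t$ to sufficiently many initial coordinates of $y$ gives a nearest point. If $\xi_0(w)=0$, there is no nearest point, because every $z\in y+tB$ has $\xi_0(z)<1$. In this case
$$0\le2^k(\zeta_k-\xi_0)(w)\to t-1,$$
so $t\ge1$. For each $t\ge1$ this case occurs at $y=(2(1-t),0,0,\dots)$. Hence $C+tB$ is closed for $0<t<1$ and for no $t\ge1$.
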